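# Sharp Conditions for Demand Inversion in the Distributionally Robust Random Utility Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper sharpens the Williams–Daly–Zachary and demand inversion theorems of Melo, Müller and Schlotter for the distributionally robust random utility model. We allow any positive radius, any superlinear divergence function $\phi$ that is finite at $0$ and near $1$, and any nominal shock distribution with finite means and finite robust surplus. We obtain three results. First, the subgradients of the robust surplus are exactly the robust choice probabilities, suitably defined when no worst-case distribution exists. Second, if $\phi$ is smooth, the utility vectors consistent with given positive market shares form a point or a line segment, and we characterize when they form a point. One atomless marginal suffices, with no condition on the support, and this conclusion fails for every nonsmooth $\phi$. Third, if one marginal is atomless and $\phi$ is smooth with locally Lipschitz derivative, inverse demand is locally Lipschitz on positive shares. For the Kullback–Leibler divergence and sub-Gaussian shocks with atomless marginals, it also obeys a global bound of logit form.

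## 1 Introduction

Empirical work with the additive random utility model (RUM) rests on two facts. The Williams–Daly–Zachary (WDZ) theorem says that choice probabilities are the gradient of the social surplus (McFadden, 1981). Demand inversion recovers mean utilities from those probabilities (Hotz and Miller, 1993; Berry, 1994).

Melo, Müller and Schlotter (2023), henceforth MMS, introduced the distributionally robust RUM (DRO-RUM). Its surplus is the largest expected maximum utility over a $\phi$-divergence ball around a nominal distribution $F$. Their Theorems 1 and 3 state both facts for this model, assuming that $F$ has a density and full support and that the conjugate $\phi^*$ is differentiable and strictly convex.

In the RUM some support condition is unavoidable, because shares respond to utilities only through agents who change their choice. In the DRO-RUM shares also respond because the robust distribution reweights the agents. We determine when this second channel identifies the utilities, and how stably it does so.

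### 1.1 Contributions

All results are proved under Assumption 1 below. In brief, the radius is positive, $\phi$ is superlinear and finite at $0$ and near $1$, and the nominal means and the robust surplus are finite. The inversion results concern strictly positive shares.

First, Theorem 1 describes the whole subdifferential of the robust surplus, with no density or support condition on $F$ and no smoothness of $\phi$ or $\phi^*$. It also shows that the expected-maximum formula in MMS, Theorem 1(i), needs a correction term, which can be positive under their hypotheses.

Second, Theorem 2 gives a necessary and sufficient condition for point identification when $\phi$ is smooth. The identified set has dimension at most one, whereas in the RUM it can have full dimension. A single atomless marginal makes it a point. Theorem 3 shows that this property characterizes smooth divergence functions, and that full support gives identification for every $\phi$.

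Third, Theorem 4 gives an explicit Lipschitz bound for inverse demand when $\phi$ is smooth, $\phi'$ is locally Lipschitz, and one marginal is not too concentrated. No lower bound on a density is needed, so the result applies to simulated nominal distributions. Theorem 5 gives a bound valid up to the boundary of the simplex for the Kullback–Leibler (KL) divergence and sub-Gaussian shocks with atomless marginals.

### 1.2 Related literature

The first related strand treats the RUM by convex duality (Chiong, Galichon and Shum, 2016; Galichon and Salanié, 2022). Its sharpest results are the necessary and sufficient conditions of Sørensen and Fosgerau (2022) and Brandt, Sørensen and Fosgerau (2026), recalled in Section 2. They concern a known shock distribution, while our results need a positive radius and can hold when their inversion conditions fail. Robust demand need not be a RUM demand, and it can violate the substitution condition of Berry, Gandhi and Haile (2013); see Section 5.

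The second strand is robust optimization. The dual program in Lemma 1 is known (Ben-Tal et al., 2013; Shapiro, 2017), and Melo (2026) uses it for rational inattention with finitely many states. Breuer and Csiszár (2013) and Csiszár and Breuer (2015) showed that a worst-case distribution may not exist. For strictly convex integrands, the latter paper shows that almost worst-case densities cluster around a "localiser". Our identity (4) is a variant of their generalized Pythagorean identity, and the convergence statement in Theorem 1(iii) is an analogue of their result.

The third strand is unbalanced optimal transport (Liero, Mielke and Savaré, 2018; Bourne, Schmitzer and Wirth, 2018). Replacing the ball by a fixed divergence penalty turns inversion into a problem of that kind, and it is known that such a penalty adds convexity to the dual (Vacher and Vialard, 2022). We use this idea. For a ball, however, the penalty weight $\lambda$ is itself optimized. The integrand $\lambda\phi^*(y/\lambda)$ is homogeneous in $(y,\lambda)$, so it is never strictly convex. Theorem 2 determines when the resulting flat direction destroys identification, and Theorems 4 and 5 control it quantitatively.

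Section 2 recalls the RUM. Section 3 proves the robust WDZ theorem, and Section 4 treats inversion. Section 5 works out an example, and Section 6 concludes.

**Notation.** We write $\mathbb E$ for expectation under $F$, and "a.s." refers to $F$ unless another measure is named. The probability simplex in $\mathbb R^{J+1}$ is $\Delta$, and $\Delta^\circ$ is its set of strictly positive vectors. We put $\operatorname{osc}(d)=\max_jd_j-\min_jd_j$. The conjugate and subdifferential of $f$ are $f^*$ and $\partial f$.

## 2 The Random Utility Model

The alternatives are $j\in\mathcal J=\{0,\dots,J\}$, with $J\ge1$. Alternative $j$ yields $u_j+\varepsilon_j$, where $\varepsilon$ has law $F$. Put
$$H_u=\max_{j\in\mathcal J}\{u_j+\varepsilon_j\},\qquad \mathcal U=\{u\in\mathbb R^{J+1}:u_0=0\}.$$
An alternative is *best* at $u$ if it attains $H_u$, and there is a *tie* if several do. An agent *switches* between $u$ and $v$ if no alternative is best at both.

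In the RUM, inverse demand is single-valued if and only if a positive mass switches between any two distinct points of $\mathcal U$ (Sørensen and Fosgerau, 2022, Theorem 5). It is also locally Lipschitz if and only if, on compact sets, that mass is at least proportional to the distance between the points (Brandt, Sørensen and Fosgerau, 2026, Theorem 2). These results serve as benchmarks and are not used in our proofs.

## 3 The distributionally robust model

### 3.1 $\phi$-divergences

Let $\phi:\mathbb R\to[0,\infty]$ be closed and convex, with $\phi(1)=0$ and $\phi(t)=\infty$ for $t<0$. We identify a distribution $G\ll F$ with its density $L=dG/dF$, so that $D_\phi(G\|F)=\mathbb E\phi(L)$. The uncertainty set and the robust surplus are
$$\mathcal M=\{L:\mathbb EL=1,\ \mathbb E\phi(L)\le\rho\},\qquad W(u)=\sup_{L\in\mathcal M}\mathbb E[LH_u].\tag{1}$$

**Assumption 1.**

(a) $\rho>0$, $\phi(0)<\infty$, $\beta:=\sup\operatorname{dom}\phi>1$, and $\phi(t)/t\to\infty$ as $t\to\infty$.

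(b) $\mathbb E|\varepsilon_j|<\infty$ for all $j$, and $\sup_{L\in\mathcal M}\mathbb E[LH_0^+]<\infty$.

This assumption is in force throughout. It makes $W$ finite and convex, with $W(u+c\mathbf 1)=W(u)+c$.

The last condition in (b) only says that $W$ is finite. Indeed, averaging $L$ over $\{H_0\le0\}$ keeps it in $\mathcal M$ and bounds $\mathbb E[LH_0^-]$ uniformly.

Superlinearity is necessary for finiteness whenever $H_0$ is unbounded above, as it is in MMS. If $\phi$ grows at most linearly, then $1-\theta+\theta1_S/F(S)\in\mathcal M$ for some $\theta>0$ independent of the event $S$. Taking $S=\{H_0>n\}$ gives $W=\infty$.

### 3.2 Duality and choice plans

For $\lambda\ge0$ and $t\in\operatorname{dom}\phi$, define
$$\psi_\lambda(y)=\sup_{s\in\operatorname{dom}\phi}\{sy-\lambda\phi(s)\},\qquad \Gamma_\lambda(t,y)=\lambda\phi(t)+\psi_\lambda(y)-ty\ge0.$$
The function $\psi_\lambda$ is convex and nondecreasing, and $\psi_\lambda(y)\ge y$. For $\lambda>0$ it equals $\lambda\phi^*(y/\lambda)$ and is finite. Set
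$$\Psi(u,\lambda,\mu)=\lambda\rho+\mu+\mathbb E\psi_\lambda(H_u-\mu),$$
$$\lambda_c=\inf\{\lambda>0:\mathbb E\phi^*(H_0/\lambda)<\infty\},\qquad \bar\lambda=\frac{W(0)-\min_j\mathbb E\varepsilon_j}{\rho}.$$

**Lemma 1.** *We have $W(u)=\min_{\lambda\ge0,\mu\in\mathbb R}\Psi(u,\lambda,\mu)$. The function $\Psi$ is finite whenever $\lambda>\lambda_c$. Every minimizer satisfies $\lambda_c\le\lambda\le\bar\lambda$.*

*Proof.* If $\Psi(u,\lambda,\mu)<\infty$ and $L\in\mathcal M$, then
$$\Psi(u,\lambda,\mu)-\mathbb E[LH_u]=\lambda(\rho-\mathbb E\phi(L))+\mathbb E\Gamma_\lambda(L,H_u-\mu)\ge0.\tag{2}$$
Hence $W\le\Psi$.

Let $V(r,m)$ be the supremum of $\mathbb E[LH_u]$ over simple functions $L$ with $\mathbb E\phi(L)\le r$ and $\mathbb EL=m$. This function is concave, and $V(\rho,1)\le W(u)<\infty$. Constant functions $L$ show that $V>-\infty$ near $(\rho,1)$. So $V$ has a supergradient $(\lambda,\mu)$ there (Rockafellar, 1970, Theorems 7.2 and 23.4), and $\lambda\ge0$ because $V$ is nondecreasing in $r$. Thus every simple $L$ with values in $\operatorname{dom}\phi$ satisfies
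$$\mathbb E[L(H_u-\mu)-\lambda\phi(L)]\le W(u)-\lambda\rho-\mu.$$
Take a dense sequence in $\operatorname{dom}\phi$ starting at $1$, and let $L$ maximize the integrand pointwise among its first $n$ terms. Since $\phi$ is continuous on its domain, monotone convergence gives $\Psi(u,\lambda,\mu)\le W(u)$.

For $\lambda'>\lambda$, the definition of $\psi$ gives
$$\psi_{\lambda'}(H_v-\mu')\le\psi_\lambda(H_u-\mu)+\psi_{\lambda'-\lambda}(\|u-v\|_\infty+|\mu-\mu'|).$$
So finiteness of $\Psi(u,\lambda,\mu)$ implies finiteness of $\Psi(v,\lambda',\mu')$ for all $v$, $\mu'$ and $\lambda'>\lambda$. Therefore $\Psi$ is finite for $\lambda>\lambda_c$ and infinite for $\lambda<\lambda_c$.

Finally, $\psi_\lambda(y)\ge y$ gives $\lambda\rho\le W(u)-\mathbb EH_u$ at a minimizer. Since $W(u)\le W(0)+\max_ju_j$ and $\mathbb EH_u\ge\max_ju_j+\min_j\mathbb E\varepsilon_j$, we get $\lambda\le\bar\lambda$. ∎

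We call a minimizing pair $(\lambda,\mu)$ *multipliers* at $u$.

A *plan* is a family $\pi=(L_j)_{j\in\mathcal J}$ of nonnegative measurable functions with $L:=\sum_jL_j\in\mathcal M$. It specifies a shock distribution $L\,dF$ and a rule that chooses $j$ with probability $L_j/L$. Its *shares* are $p_j(\pi)=\mathbb EL_j$. Define, with values in $[-\infty,\infty)$,
$$R(u,\pi)=\sum_j\mathbb E[L_j(u_j+\varepsilon_j)]+\lambda_c(\rho-\mathbb E\phi(L))=R(0,\pi)+\langle u,p(\pi)\rangle.\tag{3}$$
Whenever $\Psi(u,\lambda,\mu)$ is finite, (2) yields
$$\Psi(u,\lambda,\mu)-R(u,\pi)=(\lambda-\lambda_c)(\rho-\mathbb E\phi(L))+\mathbb E\Gamma_\lambda(L,H_u-\mu)+\sum_j\mathbb E[L_j(H_u-u_j-\varepsilon_j)].\tag{4}$$
All three terms are nonnegative, so $R(u,\pi)\le W(u)$. We call $\pi$ *optimal at $u$* if equality holds. In that case the three terms vanish for every choice of multipliers.

**Lemma 2.** *An optimal plan exists at every $u$. We have $p\in\partial W(u)$ if and only if some plan with shares $p$ is optimal at $u$. Any such plan is optimal at every $v$ with $p\in\partial W(v)$.*

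*Proof.* The set of plans is convex, and it is closed in $L^1(F)^{J+1}$ by Fatou's lemma. It is uniformly integrable because $\phi$ is superlinear. By the Dunford–Pettis theorem it is weakly compact.

Fix $\lambda>\lambda_c$. The last two terms of (4) are convex in $\pi$, and norm lower semicontinuous by Fatou's lemma. Hence they are weakly lower semicontinuous, and
$$\pi\mapsto R(u,\pi)+(\lambda-\lambda_c)(\rho-\mathbb E\phi(L))$$
is weakly upper semicontinuous. So is its infimum over $\lambda>\lambda_c$, which is $R(u,\cdot)$. Thus $R(u,\cdot)$ attains its maximum. Assigning each $L\in\mathcal M$ to a best alternative shows that this maximum is at least $W(u)$, so it equals $W(u)$.

For $p\in\Delta$, put $C(p)=\max\{R(0,\pi):p(\pi)=p\}$. This is finite, as the plan $L_j\equiv p_j$ shows. It is concave, and it is upper semicontinuous by weak compactness. By (3),
$$W(u)=\max_{p\in\Delta}\{\langle u,p\rangle+C(p)\}.$$
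Therefore $W^*=-C$ on $\Delta$ and $W^*=\infty$ elsewhere, and $p\in\partial W(u)$ if and only if $p\in\Delta$ and $W(u)=\langle u,p\rangle+C(p)$. A plan with shares $p$ is optimal at $u$ exactly when this equality holds and $R(0,\pi)=C(p)$. The last condition does not involve $u$. ∎

### 3.3 A general robust WDZ theorem

**Theorem 1.** *Let Assumption 1 hold, and let $u\in\mathbb R^{J+1}$.*

*(i) The robust surplus satisfies*
$$W(u)=\max_{G\in\mathcal M}\big\{\mathbb E_GH_u+\lambda_c(\rho-D_\phi(G\|F))\big\}.\tag{5}$$
*Let $\mathcal G(u)$ be the set of maximizers. The supremum in (1) is attained if and only if the second term of (5) vanishes for some $G\in\mathcal G(u)$.*

*(ii) $\partial W(u)$ is the set of choice probability vectors generated by some $G\in\mathcal G(u)$ and some randomized choice among best alternatives.*

*(iii) Suppose that every marginal of $F$ is atomless. Then $\mathcal G(u)$ has a single element $G^\star$, and every maximizing sequence in (1) converges to $G^\star$ on every event. The function $W$ is differentiable at $u$ if and only if ties have $G^\star$-probability zero, in which case*
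$$\frac{\partial W(u)}{\partial u_j}=G^\star(j\text{ is best at }u).$$
*In particular, this formula holds at every $u$ if $F$ has a density.*

*Proof.* The value $R(u,\pi)$ equals the objective of (5) at $L$ minus the last term of (4). So Lemma 2 gives (5). It also shows that $\pi$ is optimal exactly when $L\in\mathcal G(u)$ and $L_j$ vanishes a.s. where $j$ is not best, which gives (ii). The attainment criterion follows because the second term of (5) is nonnegative.

For (iii), fix multipliers $(\lambda,\mu)$. By (4), every $L\in\mathcal G(u)$ satisfies $\Gamma_\lambda(L,H_u-\mu)=0$, and hence $L\in\partial\psi_\lambda(H_u-\mu)$, a.s. A convex function on the line has more than one subgradient at only countably many points. Moreover $H_u$ is atomless, since $\{H_u=c\}\subset\bigcup_j\{\varepsilon_j=c-u_j\}$. Thus $L$ is unique.

Attach best choices to a maximizing sequence in (1). By upper semicontinuity, every weak cluster point of the resulting plans is optimal. So the densities converge weakly to that of $G^\star$.

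If ties are $G^\star$-null, (ii) shows that $\partial W(u)$ consists of the stated vector. Otherwise two alternatives are both best with positive probability. Giving priority to one or to the other produces distinct subgradients. ∎

The second term of (5) values unused divergence budget at a rate $\lambda_c$ that does not depend on $u$. This is why the gradient formula survives when (1) has no maximizer.

**Example 1.** Take the KL function $\phi(t)=t\log t-t+1$ and independent shocks with density proportional to $e^{-|x|}(1+|x|)^{-3}$. The hypotheses of MMS hold, and $\lambda_c=1$. By (4), $G^\star$ has density proportional to $e^{H_u/\lambda}$ for some $\lambda\ge1$. The divergence of this tilt is nonincreasing in $\lambda$. Its value $\rho_c$ at $\lambda=1$ is finite, because $\mathbb E[|H_u|e^{H_u}]<\infty$. For $\rho>\rho_c$, (5) gives
$$W(u)-\mathbb E_{G^\star}H_u\ge\rho-\rho_c>0.$$
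So the identity $W(u)=\mathbb E_{G^\star}H_u$ of MMS, Theorem 1(i), fails here. The mechanism is that of Csiszár and Breuer (2015, Example 3).

## 4 Empirical content of the model

The identified set for a share vector $p$ is
$$\mathcal U(p)=\{u\in\mathcal U:p\in\partial W(u)\}=\arg\min_{u\in\mathcal U}\{W(u)-\langle p,u\rangle\}.$$
If $p_j=0$, lowering $u_j$ preserves the relation $p\in\partial W(u)$, so uniqueness is impossible. We therefore take $p\in\Delta^\circ$. The objective is then at least $(\min_jp_j)\operatorname{osc}(u)+\min_j\mathbb E\varepsilon_j$, so $\mathcal U(p)$ is nonempty, compact and convex. When it is a single point, we call that point $u(p)$.

### 4.1 Exact conditions for demand inversion

**Definition 1.** The function $\phi$ is *smooth* if it is finite near, and differentiable at, every $t>0$ in its domain.

Examples are the KL function, the $\chi^2$ function $(t-1)^2$, and the Cressie–Read functions of order greater than one. For smooth $\phi$ we have $\operatorname{dom}\phi=[0,\beta)$, and $\phi(t)/t\to\infty$ as $t\uparrow\beta$.

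Let $\phi$ be smooth, let $\pi$ be optimal at $u$, and let $(\lambda,\mu)$ be multipliers. By (4), $L$ maximizes $t\mapsto t(H_u-\mu)-\lambda\phi(t)$ a.s. Hence, a.s.,
$$u_j+\varepsilon_j=H_u=\mu+\lambda\phi'(L)\quad\text{on }\{L_j>0\},\tag{6}$$
$$H_u\le\mu+\lambda\phi'(t)\ \text{ for all }t\in(0,\beta)\quad\text{on }\{L=0\}.\tag{7}$$
For (7) we used $\phi(t)-\phi(0)\le t\phi'(t)$.

**Definition 2.** A pair $(u,G)$ is *rigid* if there are a nonconstant $h\in\mathbb R^{J+1}$ and $\delta>0$ such that, $G$-a.s. and for every $j$,
$$u_j+\varepsilon_j>H_u-\delta\quad\Longrightarrow\quad H_u=h_j.$$

Thus all agents for whom $j$ is best or nearly best attain exactly the same utility $h_j$.

**Theorem 2.** *Let Assumption 1 hold, let $\phi$ be smooth, and let $p\in\Delta^\circ$. Let $G$ be the shock distribution of any plan with shares $p$ that is optimal at a point of $\mathcal U(p)$.*

*(i) $\mathcal U(p)$ is a point or a compact line segment.*

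*(ii) $\mathcal U(p)$ is a point if and only if there is no $u\in\mathcal U(p)$ for which $(u,G)$ is rigid.*

*Proof.* By Lemma 2, the plan is optimal at every point of $\mathcal U(p)$. Each event $\{L_j>0\}$ has positive probability.

Suppose that $u\ne u'$ lie in $\mathcal U(p)$, with multipliers $(\lambda,\mu)$ and $(\lambda',\mu')$. Put $d=u'-u$. Subtracting the two instances of (6) gives
$$d_j=\mu'-\mu+(\lambda'-\lambda)\phi'(L)\quad\text{a.s. on }\{L_j>0\}.\tag{8}$$
Since $d_0=0$ and $d\neq0$, the vector $d$ is nonconstant, so $\lambda'\ne\lambda$. Hence $\phi'(L)$ is a.s. a constant $s_j$ on $\{L_j>0\}$, and $s_j\ne s_k$ exactly when $d_j\ne d_k$. Applying (8) to any other $u''\in\mathcal U(p)$ shows that $u''-u$ is a multiple of $s-s_0\mathbf 1$. This proves (i).

Let $\bar u=(u+u')/2$. On $\{L_j>0\}$, alternative $j$ is best at $u$ and at $u'$, and hence at $\bar u$. There
$$H_{\bar u}=h_j:=\tfrac12(\mu+\mu')+\tfrac12(\lambda+\lambda')s_j.$$
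The vector $h$ is nonconstant because $\lambda+\lambda'>0$. Suppose that $h_k\ne h_j$. On $\{L_j>0\}$, the utility advantage of $j$ over $k$ is nonnegative at $u$ and at $u'$, and its two values differ by $|d_j-d_k|>0$. At $\bar u$ it is therefore at least $|d_j-d_k|/2$. Taking $\delta$ to be the least of these positive numbers shows that $(\bar u,G)$ is rigid.

Conversely, let $u\in\mathcal U(p)$ and let $(u,G)$ be rigid. Then $H_u=h_j$ a.s. on $\{L_j>0\}$. By (6) and (7), $H_u\le\min_jh_j$ a.s. on $\{L=0\}$. So $H_u$ is bounded above, which gives $\lambda_c=0$ and $W(u)=\langle p,h\rangle$.

Choose $\theta\in(0,1)$ with $\theta\operatorname{osc}(h)\le\delta$. We claim that a.s.
$$\theta(H_u-h_j)\le H_u-u_j-\varepsilon_j\quad\text{for all }j.$$
On $\{L=0\}$ the left side is nonpositive. On $\{L>0\}$ either $H_u=h_j$, or the right side is at least $\delta$ while the left side is at most $\theta\operatorname{osc}(h)$. This proves the claim.

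For $v=u-\theta h$, the claim says that $H_v\le(1-\theta)H_u$ a.s. Hence
$$W(v)\le(1-\theta)W(u)=W(u)+\langle p,v-u\rangle.$$
So $v-v_0\mathbf 1\in\mathcal U(p)$. This point differs from $u$ because $h$ is nonconstant. ∎

The criterion yields conditions that do not involve the robust distribution.

**Corollary 1.** *Let Assumption 1 hold and let $\phi$ be smooth.*

*(i) If one marginal of $F$ is atomless, then $\mathcal U(p)$ is a point for every $p\in\Delta^\circ$.*

*(ii) Suppose that $\phi'(0+)=-\infty$, as for KL. Identification fails at some $p\in\Delta^\circ$ if and only if there is a $u$ such that $(u,F)$ is rigid, each alternative is best at $u$ with positive $F$-probability, and $W(u)<\operatorname{ess\,sup}H_u$.*

*(iii) Suppose that $\phi'(0+)=-\infty$ and that the support of $F$ consists of $N\ge J+2$ points, no two of which agree in any coordinate. Then $\mathcal U(p)$ is a point for every $p\in\Delta^\circ$.*

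*Proof.* (i) Rigidity forces $\varepsilon_j=h_j-u_j$ on $\{L_j>0\}$, so every marginal would have an atom.

(ii) By (7), $\lambda>0$ implies that $L>0$ a.s., so that $G$ and $F$ have the same null sets. If identification fails, take $u$ from Theorem 2. Since $h$ is nonconstant, (6) gives $\lambda>0$, so $(u,F)$ is rigid. Each alternative is best with positive probability, and $W(u)=\langle p,h\rangle<\max_jh_j=\operatorname{ess\,sup}H_u$.

Conversely, take $u$ as stated, normalized to lie in $\mathcal U$. If $\lambda=0$, then (6) and (7) give $W(u)=\mu=\operatorname{ess\,sup}H_u$. So $\lambda>0$. Take $G\in\mathcal G(u)$ and split ties equally. This gives an optimal plan with positive shares for which $(u,G)$ is rigid, and Theorem 2 applies.

(iii) If $(u,F)$ is rigid, each support point satisfies $\varepsilon_j=h_j-u_j$ for some $j$. At most $J+1$ of the points can do so. ∎

The next theorem shows that smoothness is exactly what replaces the support condition.

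**Theorem 3.** *Fix $J\ge1$ and a function $\phi$ as in Assumption 1(a).*

*(i) $\phi$ is smooth if and only if $\mathcal U(p)$ is a point for every $\rho>0$, every compactly supported $F$ with a density, and every $p\in\Delta^\circ$.*

*(ii) Whether or not $\phi$ is smooth, $\mathcal U(p)$ is a point for every $p\in\Delta^\circ$ if Assumption 1 holds and $F$ has full support.*

*Proof.* (i) Smoothness suffices by Corollary 1. Suppose that $\phi$ is not smooth. Then either it has a kink at some $t_0\in(0,\beta)$, or $\beta<\infty$ and $\phi(\beta)<\infty$.

In the second case, for large $\rho$ the set $\mathcal M$ consists of all densities bounded by $\beta$. This is also the ball, of any radius, for the function equal to $0$ on $[0,\beta]$ and $\infty$ elsewhere. We replace $\phi$ by that function and put $t_0=\beta$. In both cases, $\phi^*$ is now affine with slope $t_0$ on a nonempty open interval $S$.

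Choose $q\in(0,1)$ so small that $t_1=(1-qt_0)/(1-q)$ lies in $(0,\beta)$. The derivative $\phi^{*\prime}$ exists almost everywhere and increases from $0$ to $\beta$. For large $n$, some mixture $\nu$ of the uniform laws on $[-n-1,-n]$ and $[n,n+1]$, with positive weights, therefore satisfies $\int\phi^{*\prime}d\nu=t_1$.

Construct $F$ by first designating an alternative. With probability $q$ designate $1$, and draw $\varepsilon_1$ uniformly from a compact subinterval of $S$. Designate each $j\ne1$ with probability $(1-q)/J$, and in that case draw $\varepsilon_j$ from $\nu$. Draw the remaining coordinates independently and uniformly from an interval so low that, at $u=0$, the designated alternative always wins by at least $1$. This $F$ has a density and compact support.

The function $L=\phi^{*\prime}(H_0)$ has mean $qt_0+(1-q)t_1=1$, and $\phi(L)$ is bounded. If $\phi$ vanishes on its domain, take any $\rho>0$. Otherwise take $\rho=\mathbb E\phi(L)$, which is positive for large $n$ because $\phi$ is positive near $0$ or near $\beta$.

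Let $u=(0,\theta,0,\dots,0)$ with $|\theta|$ small. The choices are the same as at $0$, and $L=\phi^{*\prime}(H_u)$. So $L$ maximizes $tH_u-\phi(t)$ pointwise, and hence solves (1). All these vectors $u$ generate the same positive shares, so identification fails.

(ii) Suppose that $u\ne u'$ lie in $\mathcal U(p)$. Take a plan optimal at both, and multipliers $(\lambda,\mu)$ at $u$. Choose $i,j$ with $u_i'-u_i>u_j'-u_j$. Consider the set on which $H_u>\mu$, alternative $j$ is the only best one at $u$, and $i$ strictly beats $j$ at $u'$. It is open and nonempty, so it has positive probability.

On this set $\Gamma_\lambda(0,H_u-\mu)\ge H_u-\mu>0$. So optimality at $u$ forces $L_j=L>0$ a.s. there. This contradicts optimality at $u'$. ∎

Part (ii) contains the uniqueness of $u$ asserted in MMS, Theorem 3, without their density assumption or their regularity assumption on $\phi^*$.

### 4.2 Stability of demand inversion

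A plan defines a joint law $P$ of the choice $Y$ and the shock, by $P(Y=j,d\varepsilon)=L_j\,dF$. Write $B(s,t)=\phi(s)-\phi(t)-\phi'(t)(s-t)$.

**Lemma 3.** *Let $\phi$ be smooth. Let $\pi$ be optimal at $u$, with shares $p$, and suppose that $u$ has multipliers with $\lambda>0$. Let $p'\in\partial W(u')$ and $d=u'-u$. There are $a,b\in\mathbb R$ such that $r=d_Y-b-aH_u$ satisfies*
$$\mathbb E_P\Big[gr-\bar\lambda\,\frac{B(L(1+g),L)}{L}\Big]\le\langle p'-p,d\rangle\tag{9}$$
*for every bounded measurable $g(Y,\varepsilon)$ with $L(1+g)\in\operatorname{dom}\phi$, $P$-a.s.*

*Proof.* Let $(\lambda',\mu')$ be multipliers at $u'$. The subgradient inequality and (3) give
$$\langle p'-p,d\rangle\ge W(u')-W(u)-\langle p,d\rangle=W(u')-R(u',\pi).$$
By (4), and then by monotonicity of $\psi_{\lambda'}$, the right side is at least
$$\mathbb E_P\Big[\frac{\Gamma_{\lambda'}(L,H_{u'}-\mu')}{L}+H_{u'}-u_Y'-\varepsilon_Y\Big]\ge\mathbb E_P\Big[\frac{\Gamma_{\lambda'}(L,u_Y'+\varepsilon_Y-\mu')}{L}\Big].$$
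By (6), $u_Y'+\varepsilon_Y-\mu'=\lambda'\phi'(L)+r$, where
$$r=d_Y-(\mu'-\mu)-\frac{\lambda'-\lambda}{\lambda}(H_u-\mu).$$
Testing the supremum that defines $\psi_{\lambda'}$ at $L(1+g)$ gives
$$\Gamma_{\lambda'}(L,\lambda'\phi'(L)+r)\ge Lgr-\lambda'B(L(1+g),L).$$
Since $B\ge0$ and $\lambda'\le\bar\lambda$, (9) follows. ∎

For $\eta\in(0,1)$, let $\Delta_\eta=\{p\in\Delta:\min_jp_j\ge\eta\}$.

**Theorem 4.** *Let Assumption 1 hold, and let $\phi$ be smooth with $\phi'$ locally Lipschitz on $(0,\beta)$. There are positive constants $\kappa,c_1,c_2$, depending only on $(\phi,\rho,\eta)$, with the following property. Suppose that*
$$\sup_{x\in\mathbb R}F(|\varepsilon_k-x|\le\omega)\le\kappa\tag{10}$$
*for one alternative $k$ and some $\omega>0$. Then inverse demand is single-valued on $\Delta_\eta$, and for all $p,p'\in\Delta_\eta$,*
$$\|u(p')-u(p)\|_\infty\le\frac{16c_1\bar\lambda}{\eta}\Big(1+\frac{c_2\bar\lambda}{\omega}\Big)^2\|p'-p\|_1.\tag{11}$$
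*In particular, if one marginal of $F$ is atomless, then $u(\cdot)$ is locally Lipschitz on $\Delta^\circ$.*

*Proof.* Put $t_-=\eta/4$, choose $t_+\in(1,\beta)$ with $\phi(t_+)/t_+\ge4\rho/\eta$, and let $I=[t_-,t_+]$. Choose $\gamma\in(0,1)$ with $(1+\gamma)t_+<\beta$. Since $\phi'$ is locally Lipschitz, there is $c_1>0$ such that
$$B(t(1+g),t)\le c_1tg^2\quad\text{for }t\in I,\ |g|\le\gamma.$$
Set $c_2=\phi'(t_+)-\phi'(t_-)$ and $\kappa=\eta/(4t_+)$.

Take any $u\in\mathcal U(p)$ and $u'\in\mathcal U(p')$, and a plan with shares $p$ that is optimal at $u$. Since $\phi(t)/t$ is nondecreasing for $t\ge1$,
$$P(L\notin I)\le t_-+\frac{\rho t_+}{\phi(t_+)}\le\frac\eta2.$$
So each event $A_j=\{Y=j,\ L\in I\}$ has $P(A_j)\ge\eta/2$. By (10), for every $x$,
$$P(|\varepsilon_k-x|\le\omega\mid A_k)\le\frac{2t_+\kappa}{\eta}=\frac12.\tag{12}$$
Thus $\varepsilon_k$ is not constant on $A_k$, and (6) gives $\lambda>0$.

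Put $d=u'-u$ and $Q=\langle p'-p,d\rangle\ge0$. Apply Lemma 3 with $g=\tau\operatorname{sign}(r)1_{A_j}$, where $0<\tau\le\gamma$. For every $j$ we obtain
$$\mathbb E_P[\,|r|\mid A_j]\le\xi:=\frac{2Q}{\eta\tau}+c_1\bar\lambda\tau.\tag{13}$$
On $A_k$, the variable $r$ is affine in $\varepsilon_k$ with slope $-a$. So (12) and (13) give $|a|\le2\xi/\omega$.

By (6), the numbers $m_j=\mathbb E_P[H_u\mid A_j]$ differ from one another by at most $c_2\bar\lambda$. By (13), $|d_j-b-am_j|\le\xi$. Hence
$$\operatorname{osc}(d)\le K\xi,\qquad K=2(1+c_2\bar\lambda/\omega).$$
Since $Q\le\operatorname{osc}(d)\|p'-p\|_1/2$, this gives
$$\operatorname{osc}(d)\le\frac{K\|p'-p\|_1}{\eta\tau}\operatorname{osc}(d)+Kc_1\bar\lambda\tau.$$

If $p'=p$, letting $\tau\downarrow0$ gives $d=0$. Otherwise take $\tau=2K\|p'-p\|_1/\eta$, which is admissible when $\|p'-p\|_1\le\gamma\eta/(2K)$. As $\|d\|_\infty\le\operatorname{osc}(d)$, this proves (11) for such pairs. Subdividing the segment from $p$ to $p'$ proves it in general.

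Finally, an atomless marginal has a uniformly continuous distribution function, so it satisfies (10) for small $\omega$. ∎

Condition (10) tolerates small atoms. The bound therefore survives when $F$ is replaced by simulation draws.

**Corollary 2.** *Let $\phi$ be as in Theorem 4, and let $F$ satisfy Assumption 1 and have an atomless marginal. Let $F_N$ be the empirical law of the first $N$ terms of an i.i.d. sequence from $F$. For each $\eta$ there is a deterministic constant $\Lambda_\eta$ such that, almost surely for all large $N$, inverse demand with nominal law $F_N$ is single-valued and $\Lambda_\eta$-Lipschitz on $\Delta_\eta$.*

*Proof.* Choose $\omega$ so that $F$ satisfies (10) with $\kappa/2$. By the Glivenko–Cantelli theorem, $F_N$ eventually satisfies (10). Fix $\lambda>\lambda_c$. The robust surplus of $F_N$ at $0$ is at most the sample version of $\Psi(0,\lambda,0)$. By the strong law of large numbers, the value of $\bar\lambda$ for $F_N$ is thus eventually below a deterministic constant. Now apply (11). ∎

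By contrast, the RUM surplus under $F_N$ is polyhedral, so its inverse demand can move only by jumps.

### 4.3 A global bound for the Kullback–Leibler divergence

The constant in (11) deteriorates as shares approach zero. For KL and sub-Gaussian shocks, we can compare the model with the logit on all of $\Delta^\circ$.

**Theorem 5.** *Let $\phi(t)=t\log t-t+1$ and $\rho>0$. Suppose that all marginals of $F$ are atomless and that $\mathbb E\exp(\|\varepsilon\|_\infty^2/s^2)\le2$ for some $s>0$. Choose $\omega>0$ such that $F(|\varepsilon_j-x|\le\omega)\le e^{-2\rho}/(4(J+1))$ for all $j$ and $x$. Put*
$$K=1+\frac{4s^2(\rho+\log2)}{\omega^2},\qquad\Lambda=4\bar\lambda K.$$
*Then, for all $p,p'\in\Delta^\circ$,*
$$\langle u(p')-u(p),\,p'-p\rangle\le\Lambda\sum_j(p_j'-p_j)\log\frac{p_j'}{p_j}.\tag{14}$$

*Proof.* We use the entropy inequality $\mathbb E_GX\le\rho+\log\mathbb Ee^X$, valid for $G\in\mathcal M$ and $X\ge0$. It gives $\mathbb E_G\|\varepsilon\|_\infty^2\le s^2(\rho+\log2)$, so Assumption 1 holds. Applied to $X=(2\rho+\log4)1_S$, it gives $G(S)\le1/2$ whenever $F(S)\le e^{-2\rho}/4$.

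Let $u=u(p)$, and take an optimal plan with shares $p$. Its multiplier $\lambda$ is positive by (6). Since $|H_u-\max_ju_j|\le\|\varepsilon\|_\infty$, we have $\operatorname{Var}_P(H_u)\le s^2(\rho+\log2)$.

Let $m_j$ be a median of $\varepsilon_j$ given $Y=j$, and put $\zeta=\operatorname{sign}(\varepsilon_Y-m_Y)$. These conditional laws are atomless, so $\mathbb E_P[\zeta\mid Y]=0$. Taking $S=\bigcup_j\{|\varepsilon_j-m_j|\le\omega\}$ above gives
$$\mathbb E_P[\zeta H_u]=\mathbb E_P|\varepsilon_Y-m_Y|\ge\omega/2.$$

Let $d=u(p')-u(p)$ and $V=\operatorname{Var}_P(d_Y)$. Define
$$g=\tau\big(d_Y-\langle p,d\rangle-c\zeta\big),\qquad c=\frac{\operatorname{Cov}_P(d_Y,H_u)}{\mathbb E_P[\zeta H_u]},\qquad\tau=\frac1{2\bar\lambda K}.$$
Then $g$ is orthogonal to $1$ and $H_u$ in $L^2(P)$. So $\mathbb E_P[gr]=\tau V$ for the variable $r$ of Lemma 3. By the Cauchy–Schwarz inequality, $\mathbb E_Pg^2=\tau^2(V+c^2)\le\tau^2KV$.

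By Theorem 4, $d\to0$ as $p'\to p$, so $g\ge-1$ for $p'$ near $p$. For such $g$,
$$B(L(1+g),L)/L=(1+g)\log(1+g)-g\le g^2.$$
Write $\chi^2=\sum_j(p_j'-p_j)^2/p_j$. Lemma 3 and the Cauchy–Schwarz inequality give
$$V/\Lambda\le\langle p'-p,d\rangle\le\sqrt{V\chi^2}.$$
Therefore $\langle p'-p,d\rangle\le\Lambda\chi^2$ for all $p'$ near $p$.

Now take arbitrary $p,p'\in\Delta^\circ$, and put $z=p'-p$. The function $f(t)=\langle u(p+tz),z\rangle$ is Lipschitz on $[0,1]$ by Theorem 4. The local bound gives $f'(t)\le\Lambda\sum_jz_j^2/(p_j+tz_j)$ almost everywhere. Integration yields (14). ∎

The logit model with scale $\Lambda$ has $u_j(p)=\Lambda\log(p_j/p_0)$ and satisfies (14) with equality. In the sense of (14), robust inversion is thus at least as stable as inversion of that logit, even if the support of $F$ is bounded and disconnected.

## 5 An explicit example

Let $J=2$, $\phi(t)=(t-1)^2$ for $t\ge0$, and $\rho=1/9$. Let $T$ be uniform on $\{0,1,2\}$. Let $Z_0,Z_1,Z_2$ be uniform on $[-\sqrt3,\sqrt3]$, independent of each other and of $T$. For $0\le\sigma\le1/2$, put
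$$\varepsilon_j=\sigma Z_j-10\cdot1\{j\ne T\}.$$
For $u$ near $u^\circ=(0,1,2)$, alternative $T$ is always the only best one. Nobody switches, and the nominal RUM has shares $(1/3,1/3,1/3)$ on an open subset of $\mathcal U$.

Let $\bar u$ be the average of the coordinates of $u$, and let $\varsigma(u)^2=\frac13\sum_j(u_j-\bar u)^2+\sigma^2$. These are the mean and variance of $H_u$. Near $u^\circ$, the density $L=1+(H_u-\bar u)/(3\varsigma(u))$ is positive, and it solves (1) by the Cauchy–Schwarz inequality. Hence
$$W(u)=\bar u+\frac{\varsigma(u)}3,\qquad p_j(u)=\frac13+\frac{u_j-\bar u}{9\,\varsigma(u)}.$$

*Segments occur.* If $\sigma=0$, then $p(cu^\circ)$ is constant for $c$ near $1$. This is the rigid case of Theorem 2. For every $\sigma\in(0,1/2]$, Corollary 1 gives identification at all positive shares.

*The exponent in (11) is sharp.* For $\sigma>0$, condition (10) holds with $\omega=\kappa\sigma$. The constant $\bar\lambda$ is bounded uniformly in $\sigma$, and the shares near $u^\circ$ exceed $1/6$. But
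$$\frac{d}{dc}\,p(cu^\circ)\Big|_{c=1}=\frac{\sigma^2}{9\,\varsigma(u^\circ)^3}\,(-1,0,1).$$
So the best Lipschitz constant on $\Delta_{1/6}$ is of order $\omega^{-2}$ as $\sigma\downarrow0$.

*Robust demand need not be a RUM demand.* At $u^\circ$,
$$\frac{\partial p_0}{\partial u_2}=\frac{1/3-\sigma^2}{27\,\varsigma(u^\circ)^3}>0.$$
Alternatives $0$ and $2$ are complements, which no fixed shock distribution allows. Our inversion results therefore cannot be obtained by applying RUM theory to a different distribution.

## 6 Final remarks

Under Assumption 1 and for a smooth divergence, rigidity is the only obstacle to inverting positive shares. It leaves at most one degree of freedom, and one atomless marginal removes it. As in MMS, identification is conditional on the analyst's choice of $F$, $\phi$ and $\rho$.

Two questions remain open here. Divergences of linear growth, such as the Hellinger distance, give a finite surplus when the shocks are bounded above, but our compactness argument does not cover them. Also, condition (10) is only sufficient, and we have not characterized Lipschitz inversion when every marginal has large atoms.
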